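# Kernel meets jackknife: minimax rates for transformed hazards models with sparse longitudinal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of estimation in the transformed hazards model when time-dependent covariates are recorded at a bounded number of visits. For mean-square Lipschitz covariates, Sun, Sun, Zhao and Cao (2025) state asymptotic normality of a kernel-weighted sieve estimator at rates $o(n^{3/8})$, with an overall rate below $n^{3/10}$. In their setting we attain the rate $n^{2/5}$ if only one covariate varies with time, or if censoring is independent of the covariates or has a bounded hazard. In all other cases we attain $n^{3/8}$. These rates hold for both the regression coefficients and the baseline function, and matching lower bounds show that neither can be improved. We also prove asymptotic normality and obtain the minimax rates for rougher covariates, down to Brownian regularity. An example shows that the earlier estimator cannot in general converge faster than $n^{1/3}$.

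*Keywords:* Bias correction, kernel weighting, minimax lower bound, sieve estimation, survival analysis

## 1 Introduction

In the transformed hazards model (Zeng et al., 2005), the hazard of a failure time given a $p$-dimensional covariate process $Z$ satisfies
$$
G\{\lambda(t\mid Z)\}=\alpha_0(t)+\beta_0^\top Z(t). \tag{1}
$$
The increasing link $G$ is known, while the baseline $\alpha_0$ and the coefficient $\beta_0$ are to be estimated. A logarithmic link gives proportional hazards, a linear link gives additive hazards, and the Box–Cox family interpolates between them.

The likelihood of (1) involves $Z(t)$ at every time a subject is at risk, but a longitudinal study records $Z$ only at a few visits. Substituting an old measurement for the current one biases the estimate of $\beta_0$ (Andersen and Liestøl, 2003). Kernel methods limit this bias by using only measurements whose age is below a bandwidth $h$, which reduces the effective sample size to $nh$.

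Cao et al. (2015) and Cao and Fine (2021) developed such methods for proportional hazards, and Sun et al. (2022) for additive hazards. With measurements taken before the event, the resulting rate is $o(n^{1/3})$. Their faster rate $o(n^{2/5})$ uses measurements taken after the event and additional smoothness. Sun and Cao (2023) treated time-varying coefficients.

The closest work is Sun et al. (2025), hereafter SSZC, who covered all of (1) by combining kernel weights with B-splines. Their Theorem 3.5 states asymptotic normality for $\beta_0$ at rates $o(n^{3/8})$. Their Theorem 3.4 gives the rate $n^{3\kappa/(10\kappa+3)}$ for $(\beta_0,\alpha_0)$, where $\kappa\ge2$ is the smoothness of $\alpha_0$. We know of no earlier minimax lower bound for this problem.

This paper finds the optimal rates. Let $s\in[1/2,1]$ be the mean-square Hölder exponent of $Z$; SSZC assume $s=1$. We make three contributions.

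(i) We construct an estimator of $(\beta_0,\alpha_0)$ that uses only measurements taken before the event and converges at the following rates.

| Setting | Rate | Rate for $s=1$ |
|---|---|---|
| One time-dependent covariate, with any fixed covariates | $n^{2s/(4s+1)}$ | $n^{2/5}$ |
| Any covariates, dominated censoring (Section 3.1) | $n^{2s/(4s+1)}$ | $n^{2/5}$ |
| Any covariates with $p\ge2$, any conditionally independent censoring | $n^{(2s+1)/(4s+4)}$ | $n^{3/8}$ |

For $s=1$, the estimator of $\beta_0$ has a centered normal limit at rates up to $o(n^{2/5})$ in the first two settings, and at the exact rate $n^{3/8}$ in the third.

(ii) We prove that all three rates are minimax. The lower bounds hold for every admissible visit process that keeps consecutive visits a fixed distance apart. They remain valid if $\alpha_0$ is known and visits continue after the event.

(iii) We show that a new estimator is needed even to reach the rates stated by SSZC. Their estimator can have a bias of order $h$, so their Theorem 3.5 fails for the bandwidths that would give a rate above $n^{1/3}$.

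Our kernel is the generalized jackknife kernel of Schucany and Sommers (1977), applied at a boundary as in Rice (1984). The usual analysis of this kernel assumes two derivatives, which are not available here. We use instead the fact that the bias is a cross-correlation in time, so that the regularities of its two factors add. The same gain is familiar from the estimation of integrated squared densities (Bickel and Ritov, 1988; Giné and Nickl, 2008). In our problem one factor contains the at-risk indicator, and this produces the two different rates.

Section 2 defines the estimator and Section 3 states the results. Section 4 discusses their scope. All proofs are in the supplementary material that follows.

## 2 Estimation procedure

### 2.1 Notation

Rescale the study period to $[0,1]$. A subject has failure time $T$, censoring time $C\le1$ and visit times $R_1<\dots<R_J$ in $[0,1]$. Write
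$$
X=\min(T,C),\quad \Delta=1\{T\le C\},\quad Y(t)=1\{X\ge t\},\quad D(t)=\Delta1\{X\le t\},
$$
and $N(t)=\sum_j1\{R_j\le t\}$. We observe $n$ independent copies of $\{X,\Delta,(R_j,Z(R_j))_{j\le J}\}$.

Let $\mathbb P_n$ denote the sample mean and $\mathbf P$ the expectation. Put $H=G^{-1}$ and $w=(H')^2/H$. For a vector $z$, let $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^\top$. A bound $M$ on $|\alpha_0|$ and $\|\beta_0\|$ is taken as given.

### 2.2 Jackknifed kernel-weighted log-likelihood

Let $K_0$ be a bounded probability density on $[0,1]$, and define
$$
K(v)=2K_0(v)-\tfrac12K_0(v/2),\qquad K_h(u)=K(u/h)/h .
$$
The signed kernel $K$ is supported on $[0,2]$ and integrates to one. For every bounded function $B$,
$$
\int_0^2K(v)B(hv)\,dv=\int_0^1K_0(v)\{2B(hv)-B(2hv)\}\,dv . \tag{2}
$$

Divide $[2h,1]$ into $q=\lceil(nh)^{2/5}\rceil$ cells $I_1,\dots,I_q$ of common length $|I|$. The weighted log-likelihood of cell $k$ is
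$$
L_k(a,\beta)=\frac1{|I|}\mathbb P_n\int_{t\in I_k}\int_r K_h(t-r)\Big[\log H\{a+\beta^\top Z(r)\}\,dD(t)-H\{a+\beta^\top Z(r)\}Y(t)\,dt\Big]dN(r).
$$
Weighting the individual log-likelihood contributions in this way is due to SSZC.

### 2.3 Sieve estimation by step functions

Let $(\hat\beta,\hat a_1,\dots,\hat a_q)$ maximize $\sum_kL_k(a_k,\beta)$ subject to $\|\beta\|\le M+1$ and $|a_k|\le M+1$. Let $\hat\sigma_k^{(0)}$, $\hat\sigma_k^{(1)}$ and $\hat\sigma_k^{(2)}$ be $-\partial_a^2L_k$, $-\partial_a\partial_\beta L_k$ and $-\partial_\beta^2L_k$, evaluated at $(\hat a_k,\hat\beta)$. Set
$$
\hat z_k=\hat\sigma_k^{(1)}/\hat\sigma_k^{(0)},\qquad
\hat\Sigma=|I|\sum_k\big(\hat\sigma_k^{(2)}-\hat\sigma_k^{(0)}\hat z_k^{\otimes2}\big).
$$
The step functions $\hat\alpha$ and $\hat z$ equal $\hat a_k$ and $\hat z_k$ on $I_k$. The inverse of a singular matrix, or of zero, is read as zero.

### 2.4 A correction for one time-dependent covariate

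If only the first coordinate of $Z$ varies with time, the bias caused by censoring can be estimated. Write $z^x=(x,z_2,\dots,z_p)^\top$ and $\omega(x)=\int_x^\infty K(v)\,dv$. Define
$$
\hat\Psi(t,z)=\hat\beta_1\int_0^{z_1}w\{\hat\alpha(t)+\hat\beta^\top z^x\}\{z^x-\hat z(t)\}\,dx,
$$
$$
\hat\Gamma=1\{X\ge3h\}\int_0^X\omega\Big(\frac{X-r}h\Big)\hat\Psi\{X,Z(r)\}\,dN(r).
$$
The corrected estimator is
$$
\tilde\beta=\hat\beta-\hat\Sigma^{-1}\mathbb P_n\hat\Gamma. \tag{3}
$$
In the other two settings no correction is made, and $\tilde\beta=\hat\beta$.

### 2.5 Estimation of the baseline function

Once $\tilde\beta$ is available, $\alpha_0$ can be estimated from all failures, including those with no recent visit. Divide $[0,1]$ into $m=\lceil\sqrt n\rceil$ equal cells $I'_k$, and let
$$
Q_k(a,\beta)=\frac{\mathbb P_n\int_{I'_k}Y(r)H\{a+\beta^\top Z(r)\}\,dN(r)}{\mathbb P_n\int_{I'_k}Y(r)\,dN(r)}-\frac{\mathbb P_n\int_{I'_k}dD(t)}{\mathbb P_n\int_{I'_k}Y(t)\,dt}.
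$$
Let $\check a_k$ be the root of $Q_k(\cdot,\tilde\beta)$ in $[-M-1,M+1]$, or zero if there is none. Let $\Pi$ be the $L_2[0,1]$ projection onto the functions that are linear on each of $\lceil n^{1/5}\rceil$ equal intervals. We take
$$
\tilde\alpha=\Pi\Big(\sum_k\check a_k1_{I'_k}\Big),\qquad \tilde\theta=(\tilde\beta,\tilde\alpha).
$$

### 2.6 Data-driven bandwidth selection

We use the comparison rule of Lepski (1990). Let $\mathcal H$ consist of the numbers $2^{-j}$ in $[n^{-1/2},n^{-1/6}]$, and write $\tilde\beta_h$ for the estimator with bandwidth $h$. Select the largest $\hat h\in\mathcal H$ such that
$$
\|\tilde\beta_{\hat h}-\tilde\beta_h\|\le(nh)^{-1/2}\log n\quad\text{for all }h\in\mathcal H\text{ with }h\le\hat h .
$$

## 3 Asymptotic theory

Section 3.1 gives the conditions, and Section 3.2 gives the expansion on which the upper bounds rest. Rates and asymptotic normality follow in Section 3.3, and lower bounds in Section 3.4.

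### 3.1 Notation and regularity conditions

Let $\theta_0=(\beta_0,\alpha_0)$ and $d(\theta,\theta_0)^2=\|\beta-\beta_0\|^2+\int_0^1(\alpha-\alpha_0)^2$. Fix $s\in[1/2,1]$.

**(C1)** $H:\mathbb R\to(0,\infty)$ has three continuous derivatives, and $H'>0$.

**(C2)** $\|\beta_0\|$, $|\alpha_0|$, $|\alpha_0'|$ and $|\alpha_0''|$ are bounded by $M$.

**(C3)** $Z$ is jointly measurable, $\|Z(t)\|\le M$, and $E\|Z(t)-Z(r)\|^2\le M^2|t-r|^{2s}$.

**(C4)** The smallest eigenvalue of $\int_0^1\operatorname{Var}Z(t)\,dt$ is at least $1/M$.

**(C5)** Given the path $Z$, the time $T$ has hazard (1) and is independent of $C$. Moreover, $\Pr(C=1\mid Z)\ge1/M$.

**(C6)** $N$ is independent of $(T,C,Z)$, $N(1)\le M$, and $E\,dN(t)=\mu(t)\,dt$. The unknown function $\mu$ is $M$-Lipschitz and takes values in $[1/M,M]$.

We consider three classes of laws, each with its own exponent $\gamma$.

- $\mathcal P$ consists of all laws satisfying (C1)–(C6). Here $\gamma=s+1/2$.
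- $\mathcal P_1\subset\mathcal P$ requires all coordinates of $Z$ except the first to be constant in time. Here $\gamma=2s$, and we use the correction (3).
- $\mathcal P_{\rm dom}\subset\mathcal P$ requires *dominated censoring*: $\Pr(C\in\cdot\mid Z)\le\nu(\cdot)$ almost surely, for some nonrandom measure $\nu$ of mass at most $M$. Here $\gamma=2s$.

If $p=1$, then $\mathcal P=\mathcal P_1$ and the exponent $2s$ applies. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $(H,M,p,s,K_0)$, except where we say that the law is fixed.

**Remark 1.** A law satisfying the conditions of SSZC lies in $\mathcal P$ with $s=1$ and some $M$, under two conventions. First, visits are independent of $(T,C,Z)$, which is how SSZC interpret their condition on the visit process. Second, their condition on $H$ is taken in the form (C1). A link with these properties on a known compact interval containing the values of $\alpha_0(t)+\beta_0^\top Z(t)$ can be modified outside that interval without changing the model. This covers the Box–Cox links.

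Their identifiability condition and mean-square continuity give (C4). We do not need their assumption of bounded variation. The bound on $\alpha_0''$ is used only for $\tilde\alpha$.

**Remark 2.** Censoring is dominated if $C$ is independent of $Z$, or if it has a bounded conditional hazard before time 1. The case $s=1/2$ includes bounded Lipschitz functions of Brownian motion and bounded step processes with bounded jump intensity.

### 3.2 A uniform expansion

Write $\eta(t)=\alpha_0(t)+\beta_0^\top Z(t)$ and $S(t)=\Pr(X\ge t\mid Z)$. Define
$$
\sigma^{(j)}(t)=\mu(t)E\big[S(t)w\{\eta(t)\}Z(t)^{\otimes j}\big],\qquad \bar z=\sigma^{(1)}/\sigma^{(0)},
$$
$$
\Sigma=\int_0^1\mu(t)E\big[S(t)w\{\eta(t)\}\{Z(t)-\bar z(t)\}^{\otimes2}\big]dt .
$$
Let $\sigma_k^{(j)}$ be the average of $\sigma^{(j)}$ over $I_k$, and let $a_{0k}$ be the value of $\alpha_0$ at the left end of $I_k$. On $I_k$, put $\alpha_n=a_{0k}$ and $\bar z_n=\sigma_k^{(1)}/\sigma_k^{(0)}$. Define $\Sigma_n$ like $\Sigma$, with $\bar z_n$ in place of $\bar z$ and $[2h,1]$ in place of $[0,1]$. With $\eta_n(t,r)=\alpha_n(t)+\beta_0^\top Z(r)$, let
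$$
\psi_n=\int_{t=2h}^1\int_r K_h(t-r)\{Z(r)-\bar z_n(t)\}\Big[\frac{H'}{H}\{\eta_n(t,r)\}\,dD(t)-H'\{\eta_n(t,r)\}Y(t)\,dt\Big]dN(r).
$$

**Theorem 3.1.** *Let $n^{-1/2}\le h\le n^{-1/6}$. In each of the three classes there is a nonrandom vector $b_n=O(h^\gamma)$ such that, with probability $1-O(1/n)$,*
$$
\tilde\beta-\beta_0=\Sigma_n^{-1}(\mathbb P_n-\mathbf P)\psi_n+b_n+O\{h^{2s}+(nh)^{-3/5}\log n\}.
$$
*Moreover, $\Sigma_n^{-1}=O(1)$, $\Sigma_n\to\Sigma$, and $\hat\Sigma\to\Sigma$ in probability. If $s=1$ and the law is fixed, then $b_n=o(h^{3/2})$.*

### 3.3 The asymptotic properties of the estimator

**Theorem 3.2 (Rate of convergence).** *Let $h=n^{-1/(2\gamma+1)}$. Uniformly over each of the three classes,*
$$
d(\tilde\theta,\theta_0)=O_p\big(n^{-\gamma/(2\gamma+1)}\big).
$$

**Corollary 3.3 (Adaptation).** *Uniformly over each of the three classes, $\|\tilde\beta_{\hat h}-\beta_0\|=O_p(n^{-\gamma/(2\gamma+1)}\log n)$.*

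**Theorem 3.4 (Asymptotic normality).** *Fix a law in one of the three classes, and let $h\ge n^{-1/2}$. Suppose that $nh^{2\gamma+1}\to0$, or that $s=1$ and $nh^4$ is bounded. Then*
$$
\sqrt{nh}\,(\tilde\beta-\beta_0)\to_d\mathcal N\Big(0,\ \int_0^2K(v)^2dv\ \Sigma^{-1}\Big),
$$
*and $\hat\Sigma$ estimates $\Sigma$ consistently.*

**Remark 3.** For $s=1$, Theorem 3.2 gives the overall rate $n^{3/8}$ or $n^{2/5}$ with a twice differentiable baseline. The rate $n^{3\kappa/(10\kappa+3)}$ of SSZC stays below $n^{3/10}$ however smooth the baseline is. The bandwidth $\hat h$ in Corollary 3.3 uses neither $s$ nor knowledge of whether censoring is dominated.

### 3.4 Lower bounds

Call a visit process *separated* if $R_{j+1}-R_j\ge\ell_0$ almost surely for some constant $\ell_0>0$. An example satisfying (C6) is the regular schedule $R_j=(U+j-1)/J$, with any fixed $J\ge1$ and $U$ uniform on $[0,1]$.

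**Theorem 3.5 (Minimax optimality).** *Fix a separated visit process satisfying (C6), and let $M$ be sufficiently large. Let $\mathcal Q$ be $\mathcal P_1$, $\mathcal P_{\rm dom}$, or $\mathcal P$ with $p\ge2$. In the last case, if $1/2<s<3/4$, suppose that $H$ is infinitely differentiable. Then there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup\ \Pr\big(\|\check\beta-\beta_0\|\ge c\,n^{-\gamma/(2\gamma+1)}\big)\ge c .
$$
*The infimum is over all estimators. The supremum is over the laws in $\mathcal Q$ that have the given visit process and $\alpha_0=0$.*

**Remark 4.** For $s=1$, the laws used in the proof have paths of uniformly bounded variation, and $\operatorname{Var}Z(t)$ is a fixed positive definite matrix. They therefore satisfy the conditions of SSZC as well, so $n^{2/5}$ and $n^{3/8}$ are the minimax rates under those conditions. In all the constructions $|\eta(t)|\le3/4$, where Box–Cox links with power in $[0,1]$ need no modification.

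The estimator of SSZC maximizes the weighted log-likelihood over $t\in[0,1]$, with $K$ replaced by a bounded probability density $K_0$ on $[0,1]$. Its coefficient $\hat\beta^{\rm S}$ ranges over a compact set with $\beta_0$ in the interior. We let its baseline range over any uniformly bounded sieve, which is how their proofs treat the splines.

**Proposition 3.6.** *There is a proportional hazards law satisfying the conditions of SSZC, and a constant $c>0$, such that $\Pr(\|\hat\beta^{\rm S}-\beta_0\|\ge ch)\to1$ whenever $h\to0$ and $nh^3\to\infty$. In particular, $\sqrt{nh}\,\|\hat\beta^{\rm S}-\beta_0\|\to\infty$ in probability.*

**Remark 5.** Theorem 3.5 of SSZC allows $h=n^{-0.3}$ with a sieve of dimension $n^{0.3}$, and Proposition 3.6 contradicts it there. Their proof takes the expected weighted score at $\theta_0$ to be zero. That expectation contains the difference $H\{\alpha_0(t)+\beta_0^\top Z(t)\}-H\{\alpha_0(t)+\beta_0^\top Z(r)\}$ and is in general of order $h$. None of our proofs relies on their theorems.

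## 4 Concluding remarks

Under mean-square Lipschitz continuity, the minimax rate in (1) is $n^{2/5}$ with one time-dependent covariate or with dominated censoring. It is $n^{3/8}$ when neither restriction is imposed. The slower rate arises because two covariates can rotate shortly before a censoring time without changing their joint distribution at any one time. With one time-dependent covariate, the corresponding bias is determined by quantities seen at single visits, and (3) removes it.

The upper bounds hold for every visit process satisfying (C6), and the lower bounds for every separated one. Faster rates are not excluded for a particular process whose visits can be arbitrarily close. The jackknife also increases the variance constant: for uniform $K_0$, $\int K^2=5/2$ while $\int K_0^2=1$. We have not studied the finite-sample effect of this increase.

## Supplementary material

By (C5) and (C6),
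$$
E\int f\,dD=\int E\big[f(t)S(t)H\{\eta(t)\}\big]dt,\qquad E\int g\,dN=\int E\{g(r)\}\mu(r)\,dr \tag{S.1}
$$
for bounded processes $f$ determined by $Z$ and $g$ determined by $(T,C,Z)$. The function $S$ is nonincreasing, bounded away from zero on $[0,1]$, and zero beyond 1. Throughout, $n$ is large.

### S.1 The proof of Theorem 3.1

#### S.1.1 Additional notation and lemmas

Put
$$
\epsilon_n=h^s+q^{-1}+\Big(\frac{q\log n}{nh}\Big)^{1/2},\qquad \rho_n=h^{2s}+(nh)^{-3/5}\log n .
$$
Since $s\ge1/2$ and $h\le n^{-1/6}$,
$$
\epsilon_n^2+q^{-1-s}+(\log n/n)^{1/2}\lesssim\rho_n. \tag{S.2}
$$
Let $f(x,y)=H(y)\log H(x)-H(x)$. On bounded sets, (C1) gives
$$
\begin{gathered}
f(y,y)-f(x,y)\asymp(x-y)^2,\\
\partial_xf=w(y)(y-x)+O(|x-y|^2),\qquad \partial_x^2f=-w(y)+O(|x-y|).
\end{gathered}\tag{S.3}
$$
Define
$$
L_k^0(a,\beta)=\frac1{|I|}\int_{I_k}\mu(t)E\big[S(t)f\{a+\beta^\top Z(t),\eta(t)\}\big]dt,
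$$
$$
\operatorname{osc}(t,u)=\sup\{\|\bar z_n(t')-\bar z_n(t)\|:t\le t'\le\min(t+u,1)\}.
$$
The next two lemmas are proved in Section S.5.

**Lemma S.1.** *With probability $1-O(1/n)$, the difference $L_k-L_k^0$ and its first two derivatives are $O(\epsilon_n)$, uniformly in $k$, $|a|\le M+1$ and $\|\beta\|\le M+1$.*

**Lemma S.2.** *We have $\int_{2h}^1\|\bar z_n-\bar z\|\,dt\lesssim q^{-s}$, and $\int_{2h}^1\operatorname{osc}(t,u)\,dt\lesssim u^s$ for $0<u\le1$.*

#### S.1.2 The detailed proof

We work on the event of Lemma S.1. Steps 1 and 2 linearize $\hat\beta$, Steps 3 and 4 bound the mean of the linear term, and Step 5 treats the correction.

**Step 1.** Write $b=\hat\beta-\beta_0$ and $d_k=\hat a_k-a_{0k}$. Let $L_k^*$ be the average of $\mu E\{Sf(\eta,\eta)\}$ over $I_k$. By (S.3),
$$
L_k^*-L_k^0(a,\beta)\asymp\frac1{|I|}\int_{I_k}E\big[\{a-\alpha_0(t)+(\beta-\beta_0)^\top Z(t)\}^2\big]dt. \tag{S.4}
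$$
Since $\sum_kL_k(\hat a_k,\hat\beta)\ge\sum_kL_k(a_{0k},\beta_0)$, the average over $k$ of (S.4) at $(\hat a_k,\hat\beta)$ is $O(\epsilon_n)$. The integrand is at least $b^\top\operatorname{Var}\{Z(t)\}b$, so (C4) gives $\|b\|^2\lesssim\epsilon_n$.

For each $k$ we also have $L_k(\hat a_k,\hat\beta)\ge L_k(a_{0k},\hat\beta)$. Hence (S.4) gives $d_k^2\lesssim\epsilon_n+q^{-2}+\|b\|^2\lesssim\epsilon_n$. The maximizer is therefore an interior point.

**Step 2.** Let $U_k$ and $V_k$ be the derivatives of $L_k$ in $a$ and $\beta$ at $(a_{0k},\beta_0)$. They are $O(\epsilon_n)$ by Lemma S.1 and (S.3). Expanding the score equations with the same two results gives
$$
\begin{aligned}
0&=U_k-\sigma_k^{(0)}d_k-\sigma_k^{(1)\top}b+O(r_k),\\
0&=|I|\sum_k\{V_k-\sigma_k^{(1)}d_k-\sigma_k^{(2)}b+O(r_k)\},
\end{aligned}
$$
where $r_k=(\epsilon_n+|d_k|+\|b\|)(|d_k|+\|b\|)$. Since $\sigma_k^{(0)}\gtrsim1$, the first equation and Step 1 imply $|d_k|\lesssim\epsilon_n+\|b\|$. Eliminating $d_k$ from the second equation yields
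$$
\Sigma_nb=|I|\sum_k\big(V_k-U_k\sigma_k^{(1)}/\sigma_k^{(0)}\big)+O(\epsilon_n^2+\|b\|^2).
$$
The first term on the right equals $\mathbb P_n\psi_n$ and is $O(\epsilon_n)$.

We have $\mu Sw(\eta)\gtrsim1$, and $E\{Z(t)-\bar z_n(t)\}^{\otimes2}$ dominates $\operatorname{Var}Z(t)$. Thus (C4) gives $\Sigma_n^{-1}=O(1)$. It follows that $\|b\|+\max_k|d_k|\lesssim\epsilon_n$ and
$$
\hat\beta-\beta_0=\Sigma_n^{-1}\mathbb P_n\psi_n+O(\epsilon_n^2). \tag{S.5}
$$
Lemma S.1 and (S.3) now give $\hat\sigma_k^{(j)}=\sigma_k^{(j)}+O(\epsilon_n)$. Therefore
$$
\|\hat\beta-\beta_0\|+\sup|\hat\alpha-\alpha_0|+\sup\|\hat z-\bar z_n\|+\|\hat\Sigma-\Sigma_n\|\lesssim\epsilon_n, \tag{S.6}
$$
with suprema over $[2h,1]$. Finally, $\Sigma_n\to\Sigma$ by Lemma S.2.

**Step 3.** By (S.1), $\mathbf P\psi_n=\int_0^2K(v)B(hv)\,dv$, where
$$
B(u)=\int_{2h}^1\mu(t-u)E\big[S(t)\{Z(t-u)-\bar z_n(t)\}\,\partial_xf\{\eta_n(t,t-u),\eta(t)\}\big]dt .
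$$
Put $\xi_u(t)=\beta_0^\top\{Z(t)-Z(t-u)\}$. For $t\in[2h,1]$ let
$$
A_0(t)=\mu(t)w\{\eta(t)\}\{Z(t)-\bar z_n(t)\},\qquad A(t)=S(t)A_0(t),
$$
and let both be zero elsewhere. Apply (S.3), and then replace $\mu(t-u)$ and the factor $Z(t-u)$ by their values at $t$. By (C2), (C3) and (C6),
$$
B(u)=\int E\{A(t)\}\{\alpha_0(t)-\alpha_n(t)\}\,dt+B_1(u)+O(u^{2s}+q^{-2}),
$$
where $B_1(u)=\int E\{A(t)\xi_u(t)\}\,dt$. Because $EA=\sigma^{(0)}(\bar z-\bar z_n)$, the first integral is $O(q^{-1-s})$ by Lemma S.2.

For $u\le h$, the identity $\xi_{2u}(t)=\xi_u(t)+\xi_u(t-u)$ and a shift of the integration variable give
$$
2B_1(u)-B_1(2u)=\int_{2h-u}^1E\big[\{A(t)-A(t+u)\}\xi_u(t)\big]dt. \tag{S.7}
$$
The integrand is now a product of two increments. Split the first as
$$
A(t)-A(t+u)=\{S(t)-S(t+u)\}A_0(t)+S(t+u)\{A_0(t)-A_0(t+u)\}.
$$
If $t$ and $t+u$ lie in $[2h,1]$, the $L_2(\mathbf P)$ norm of $A_0(t)-A_0(t+u)$ is $O\{u^s+\operatorname{osc}(t,u)\}$. On the two remaining intervals, each of length $u$, it is bounded. By the Cauchy–Schwarz inequality and Lemma S.2, the second term thus contributes $O(u^{2s})$ to (S.7). Using (2) and (S.2), we obtain
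$$
\mathbf P\psi_n=\int_0^1K_0(v)W(hv)\,dv+O(\rho_n), \tag{S.8}
$$
where
$$
W(u)=\int_{2h}^1E\big[\{S(t)-S(t+u)\}A_0(t)\xi_u(t)\big]dt .
$$

**Step 4.** For $\mathcal P$ and $\mathcal P_{\rm dom}$, take $b_n=\Sigma_n^{-1}\int_0^1K_0(v)W(hv)\,dv$. The expansion follows from (S.5) and (S.8), and it remains to bound $W$. Let $S_u(t)=S(t)-S(t+u)$. Then $0\le S_u\le1$ and $\int S_u\,dt\le u$, so the Cauchy–Schwarz inequality gives
$$
\|W(u)\|\lesssim\int_u^1E\{S_u(t)|\xi_u(t)|\}\,dt\lesssim u^{1/2}u^s .
$$
Under dominated censoring, $S_u(t)\lesssim u+\nu[t,t+u)$. This bound is nonrandom and has integral $O(u)$. Hence $\|W(u)\|\lesssim u^{1+s}\le u^{2s}$. In both classes, $b_n=O(h^\gamma)$.

Now fix the law and let $s=1$. The map $t\mapsto\beta_0^\top Z(t)$ is a Lipschitz curve in the Hilbert space $L_2(\mathbf P)$, so it has a derivative $\dot\xi(t)$ at almost every $t$. By dominated convergence, $1\{t\ge u\}\xi_u(t)/u\to\dot\xi(t)$ in $L_2(dt\times\mathbf P)$. For any $c>0$ we have $|\xi_u|/u\le c+(|\xi_u|/u-c)_+$, and hence
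$$
\limsup_{u\to0}u^{-3/2}\int_u^1E\{S_u|\xi_u|\}\,dt\le\big\|(|\dot\xi|-c)_+\big\|_{L_2(dt\times\mathbf P)} .
$$
Letting $c\to\infty$ proves that $b_n=o(h^{3/2})$.

**Step 5.** Consider $\mathcal P_1$. Define $\Psi$ and $\Gamma$ like $\hat\Psi$ and $\hat\Gamma$, with $(\beta_0,\alpha_0,\bar z_n)$ in place of $(\hat\beta,\hat\alpha,\hat z)$. For $x\ge0$,
$$
\omega(x)=\int_0^1K_0(v)\big[1\{x<v\}-1\{v\le x<2v\}\big]dv .
$$
By (S.1), therefore, $\mathbf P\Gamma=\int_0^1K_0(v)W^*(hv)\,dv$, where
$$
W^*(u)=\int_{2h}^1E\Big(1\{X\ge3h,\ t\le X<t+u\}\big[\mu(t)\Psi\{X,Z(t)\}-\mu(t-u)\Psi\{X,Z(t-u)\}\big]\Big)dt .
$$
Replacing $\mu(t-u)$ by $\mu(t)$ changes this by $O(u^2)$.

Put $\delta_u(t)=\|Z(t)-Z(t-u)\|$. The vectors $Z(t)$ and $Z(t-u)$ differ only in their first coordinate. On the event $t\le X<t+u$, Taylor's formula in that coordinate gives
$$
\mu(t)\big[\Psi\{X,Z(t)\}-\Psi\{X,Z(t-u)\}\big]=A_0(t)\xi_u(t)+O\big[\delta_u(t)\{\delta_u(t)+u+\operatorname{osc}(t,u)\}\big].
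$$
The remainder contributes $O(u^{2s})$ by (C3) and Lemma S.2. Removing the restriction $X\ge3h$ from the main term affects only $t<3h$ and costs $O(hu^s)$. Conditioning on $Z$ then turns the indicator into $S_u(t)$. Thus $W^*(u)=W(u)+O(h^{2s})$ for $u\le h$, and (S.8) gives $\mathbf P\Gamma=\mathbf P\psi_n+O(\rho_n)$.

Let $N_X$ be the number of visits in $[X-2h,X]$. Both $N_X$ and $\Gamma$ are bounded, and $\mathbf PN_X\lesssim h$. By Hoeffding's inequality, with probability $1-O(1/n)$ we have $\mathbb P_nN_X\lesssim\epsilon_n$ and $(\mathbb P_n-\mathbf P)\Gamma=O(\rho_n)$. Also $\|\Gamma\|\lesssim N_X$, and (S.6) gives $\|\hat\Gamma-\Gamma\|\lesssim\epsilon_nN_X$. Hence
$$
\hat\Sigma^{-1}\mathbb P_n\hat\Gamma=\Sigma_n^{-1}\mathbf P\psi_n+O(\rho_n).
$$
Subtracting this from (S.5) proves the theorem for $\mathcal P_1$, with $b_n=0$. ∎

### S.2 The proofs of the results in Section 3.3

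We have $\|\psi_n\|\lesssim1/h$ and, by (S.1), $\mathbf P\|\psi_n\|\lesssim1$. Hence $\mathbf P\|\psi_n\|^2\lesssim1/h$.

#### S.2.1 The proof of Theorem 3.2

**Step 1.** Theorem 3.1 and Chebyshev's inequality give
$$
\tilde\beta-\beta_0=O_p\{(nh)^{-1/2}+h^\gamma\}=O_p(n^{-\gamma/(2\gamma+1)}).
$$

**Step 2.** Let $a'_k$ be the value of $\alpha_0$ at the left end of $I'_k$. The random measure $d\bar N=dN+dD+dt$ has total mass at most $M+2$, and $E\bar N(I'_k)\lesssim1/m$.

Consider the four sample means in $Q_k(a'_k,\beta_0)$ and the derivative in $a$ of the first numerator, each multiplied by $m$. Their summands are $O\{m\bar N(I'_k)\}$, and their expectations are bounded away from zero and infinity. By Bernstein's inequality, with probability $1-O(1/n)$ all $5m$ means are within $O(\epsilon'_n)$ of their expectations, where $\epsilon'_n=n^{-1/4}(\log n)^{1/2}$.

If the sample means are replaced by expectations, $Q_k(a'_k,\beta_0)$ becomes $O(1/m)$. This follows from (S.1) and the Lipschitz continuity of $\mu$ and $\alpha_0$. Linearizing the two ratios therefore gives
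$$
Q_k(a,\tilde\beta)=m(\mathbb P_n-\mathbf P)\zeta_k+\{c_k+O(\epsilon'_n+|a-a'_k|)\}(a-a'_k)+O(\epsilon_n'^2+\|\tilde\beta-\beta_0\|).
$$
Here $c_k\asymp1$ is nonrandom, and $\zeta_k$ is a fixed function of one observation with $|\zeta_k|\lesssim\bar N(I'_k)$.

We have $\partial_aQ_k\gtrsim1$, and $\|\tilde\beta-\beta_0\|\le\epsilon'_n$ with probability tending to one. Then every root exists and lies within $O(\epsilon'_n)$ of $a'_k$. Consequently, uniformly on $[0,1]$,
$$
\sum_k\check a_k1_{I'_k}=\alpha_0+\varepsilon+O(\epsilon_n'^2+\|\tilde\beta-\beta_0\|),\qquad
\varepsilon=-\sum_k\frac m{c_k}\{(\mathbb P_n-\mathbf P)\zeta_k\}1_{I'_k}.
$$

**Step 3.** Let $\varphi$ have unit $L_2$ norm and mean $\varphi_k$ on $I'_k$. Then $\int\varepsilon\varphi=-(\mathbb P_n-\mathbf P)\sum_k\varphi_k\zeta_k/c_k$. By the Cauchy–Schwarz inequality,
$$
E\Big(\int\varepsilon\varphi\Big)^2\lesssim\frac1nE\Big\{\bar N([0,1])\sum_k\varphi_k^2\bar N(I'_k)\Big\}\lesssim\frac1n .
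$$
Summing over an orthonormal basis of the range of $\Pi$ gives $E\|\Pi\varepsilon\|_2^2\lesssim n^{-4/5}$. Also $\|\Pi\alpha_0-\alpha_0\|_2\lesssim n^{-2/5}$ by (C2). Since $\Pi$ is a contraction,
$$
\|\tilde\alpha-\alpha_0\|_2=O_p(n^{-2/5}+\|\tilde\beta-\beta_0\|).
$$
The theorem follows because $\gamma\le2$. ∎

#### S.2.2 The proof of Corollary 3.3

By Theorem 3.1, Bernstein's inequality and a union bound, with probability $1-O(\log n/n)$,
$$
\|\tilde\beta_h-\beta_0\|\lesssim h^\gamma+\{\log n/(nh)\}^{1/2}\quad\text{for all }h\in\mathcal H .
$$
Let $h_*$ be the largest element of $\mathcal H$ not exceeding $n^{-1/(2\gamma+1)}$. For $h\le h_*$ the second term dominates, so $h_*$ satisfies the selection rule when $n$ is large. Thus $\hat h\ge h_*$, and $\|\tilde\beta_{\hat h}-\tilde\beta_{h_*}\|\le(nh_*)^{-1/2}\log n$. The triangle inequality completes the proof. ∎

#### S.2.3 The proof of Theorem 3.4

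Under either bandwidth condition, the last two terms in Theorem 3.1 are $o\{(nh)^{-1/2}\}$. The part of $\psi_n$ integrated against $dt$ is bounded, and so is $\mathbf P\psi_n$. The limit of $h\operatorname{Var}\psi_n$ is therefore determined by the second moment of the part integrated against $dD$. That second moment is a sum over pairs of visits.

By (S.1), the pairs of equal visits contribute, after multiplication by $h$,
$$
\int_0^2K(v)^2\int_{2h}^1\mu(t-hv)E\Big[S(t)H\{\eta(t)\}\Big(\frac{H'}H\Big)^2\{\eta_n(t,t-hv)\}\{Z(t-hv)-\bar z_n(t)\}^{\otimes2}\Big]dt\,dv .
$$
This equals $(\int K^2)\Sigma_n+O(h^s+q^{-1})$.

Observed failures have a bounded subdensity and are independent of $N$. The pairs of distinct visits thus contribute at most a constant times
$$
E\sum_{j\ne l}h\int|K_h(t-R_j)K_h(t-R_l)|\,dt\lesssim E\sum_{j\ne l}1\{|R_j-R_l|\le2h\}.
$$
This tends to zero by dominated convergence. Hence $h\operatorname{Var}\psi_n\to(\int K^2)\Sigma$.

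Lindeberg's condition holds because $(h/n)^{1/2}\|\psi_n\|\lesssim(nh)^{-1/2}\to0$. The central limit theorem and Theorem 3.1 give the result. ∎

### S.3 The proof of Theorem 3.5

We build pairs of laws that differ, in the observed data, only through the probability that an exit from the study is a failure. Steps 1 and 2 give a common testing bound, and Steps 3 and 4 supply the two pairs. Notation is local to this section, constants may depend on the visit process, and $h=n^{-1/(2\gamma+1)}$.

It suffices to construct the time-dependent coordinates. The other coordinates can be independent random signs, constant in time, with coefficient zero.

**Step 1.** For $\varpi,\ell>0$ and independent variables $\vartheta_k$ uniform on $[0,\varpi]$, define
$$
\mathcal W_{\varpi,\ell}(t)=\vartheta_0+\sum_{k\ge1}\vartheta_k\min\{1,(t/\ell-k+1)_+\}.
$$
Its paths are $(\varpi/\ell)$-Lipschitz. It has the following property at any ordered finite set of times:

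$(\ast)$ Modulo $\varpi$, the first value and the increments over gaps of length at least $2\ell$ are independent and uniform, and are independent of the other increments.

Indeed, each such gap contains a whole interval $[(k-1)\ell,k\ell]$. The corresponding $\vartheta_k$ enters that increment with coefficient one, and enters neither the first value nor any other increment. Likewise, $\vartheta_0$ enters only the first value.

Fix a Lipschitz curve $g$ of period $\varpi$, and let $y_0=\mathcal W_{\varpi,\ell_0/4}$. Under hypothesis $\pm$ we will specify a coefficient $\beta_\pm$ and a pair $(y_\pm,C_1)$ independent of $y_0$. Here $y_\pm$ is a process, and $C_1\le1$ has the same distribution under both hypotheses. Set
$$
\phi(t)=y_0(t)+y_\pm(t),\qquad Z(t)=g\{\phi(t)\},\qquad \lambda_\pm(\phi)=H\{\beta_\pm^\top g(\phi)\}.
$$
Choose a constant $\Lambda\ge2\sup\lambda_\pm$. Given $(y_0,y_\pm,C_1)$, let $T$ and $C_2$ be independent with hazards $\lambda_\pm\{\phi(t)\}$ and $\Lambda-\lambda_\pm\{\phi(t)\}$. Put $C=\min(C_1,C_2)$, and draw $N$ independently.

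Both hazards are functions of $Z(t)$. Therefore $T$, $C_1$ and $C_2$ are conditionally independent given $Z$, and (1) holds with $\alpha_0=0$. Also, $\phi(t)$ is uniform modulo $\varpi$ for every $t$.

**Step 2.** Write $E_t$ for expectation given $C_1\ge t$, and define
$$
\bar\lambda_\pm(\phi;t,r)=E_t\,\lambda_\pm\{\phi+y_\pm(t)-y_\pm(r)\}.
$$
We claim that the theorem follows if $\|\beta_+-\beta_-\|\asymp h^\gamma$ and
$$
\sup_\phi|\bar\lambda_+-\bar\lambda_-|\lesssim
\begin{cases}h^\gamma&\text{for all }t,r\in[0,1],\\ h^{\gamma+1/2}&\text{if }\min(t,r,|t-r|)\ge2h.\end{cases} \tag{S.9}
$$

Let $T^*=\min(T,C_2)$. It is exponential with rate $\Lambda$ and independent of $(y_0,y_\pm,C_1,N)$. Enlarge the observation to
$$
N,\qquad \{\phi(R_j)\bmod\varpi\}_{j\le J},\qquad X,\qquad 1\{T^*\le C_1\},\qquad \Delta,
$$
adding a visit at time $1/2$ if there is none. By $(\ast)$, the observed angles are independent and uniform given $(N,y_\pm,C_1,T^*)$. The first four components therefore have the same joint law under both hypotheses. If $T^*>C_1$, then $\Delta=0$.

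Suppose instead that $T^*=t\le C_1$, and let $r$ be the visit nearest to $t$. When $t$ is inserted among the visits, every gap except the one between $t$ and $r$ has length at least $\ell_0/2$. By $(\ast)$, given $N$ the observed angles are independent of $\{y_0(t)-y_0(r),y_\pm,C_1\}$. Thus, given the first four components, $\Delta$ is Bernoulli with success probability
$$
\Lambda^{-1}\int\bar\lambda_\pm\{\phi(r)+x;t,r\}\,F_{t,r}(dx),
$$
where $F_{t,r}$ is the law of $y_0(t)-y_0(r)$ and does not depend on the hypothesis.

These probabilities are bounded away from 0 and 1. The Kullback–Leibler divergence for one subject is therefore at most a constant times
$$
E\int_0^1\sup_\phi|\bar\lambda_+(\phi;t,r)-\bar\lambda_-(\phi;t,r)|^2\,dt .
$$
By (C6), the set of $t$ with $\min(t,r,|t-r|)<2h$ has expected length $O(h)$. Hence (S.9) bounds the divergence for $n$ subjects by $O(nh^{2\gamma+1})=O(1)$.

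If two laws have divergence at most $\kappa_0$, every test errs under one of them with probability at least $e^{-\kappa_0}/4$ (Tsybakov, 2009, Theorem 2.2). Applying this to the test that selects whichever of $\beta_\pm$ is nearer to $\check\beta$ proves the claim.

**Step 3.** We construct a pair with $\gamma=2s$ and one time-dependent covariate. Consider the equation
$$
x''=-G(x)\,H'\{G(x)\}. \tag{S.10}
$$
It conserves $x'^2/2+\int_{H(0)}^xG(v)H'\{G(v)\}\,dv$. The integral has a strict minimum at $x=H(0)$ and no other critical point. Small level sets of the conserved quantity are therefore closed orbits. Fix a nonconstant periodic solution $x(\phi)$ with $|G(x)|\le1/2$. It has four continuous derivatives. Let $\varpi$ be its period and $g=G\circ x$.

Put $a=h^s$ and $C_1=1$, and take
$$
\beta_-=1,\quad y_-=0,\qquad\beta_+=1+a^2,\quad y_+(t)=\sqrt2\,a\cos\mathcal W_{2\pi,h}(t),
$$
where $\mathcal W_{2\pi,h}$ is independent of $y_0$. Then
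$$
|y_+(t)-y_+(r)|\lesssim a\min(1,|t-r|/h)\le|t-r|^s,
$$
which gives (C3). Condition (C4) holds because $g$ is nonconstant. The censoring hazard before time 1 is at most $\Lambda$. Both laws thus lie in $\mathcal P_1\cap\mathcal P_{\rm dom}$ when $M$ is large.

We have $\bar\lambda_-=\lambda_-=x$. By (S.10),
$$
\lambda_+=H\{(1+a^2)g\}=x+a^2gH'(g)+O(a^4)=x-a^2x''+O(a^4).
$$
The increment $\Upsilon=y_+(t)-y_+(r)$ has mean zero and is $O(a)$. Taylor's formula gives
$$
\bar\lambda_+-\bar\lambda_-=\big(\tfrac12E\Upsilon^2-a^2\big)x''(\phi)+O(a^3).
$$
This is always $O(a^2)=O(h^\gamma)$. If $|t-r|\ge2h$, then $(\ast)$ gives $E\Upsilon^2=2a^2$. The difference is then $O(a^3)$, which is $O(h^{\gamma+1/2})$ because $s\ge1/2$.

This proves (S.9), and hence the theorem for $\mathcal P_1$ and $\mathcal P_{\rm dom}$. It also covers $\mathcal P$ when $s=1/2$, where the two exponents agree.

**Step 4.** We construct a pair with $\gamma=s+1/2$, $s>1/2$, and two time-dependent covariates. Put
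$$
a=h^{s-1/2},\qquad k=\max\{3,\lceil2s/(2s-1)\rceil\}.
$$
Then $a^{k-1}\le h^{1/2}$, and $H$ has $k$ continuous derivatives under the assumptions of the theorem.

Choose a random variable $\zeta\in[-1,1]$ with $E\zeta>0$ and $E\zeta^j=0$ for odd $j$ with $3\le j<k$. For $k=3$, take $\zeta=1$. In general, take the density $1/2+c\,P(x)$ with $c>0$ small, where $P$ is the residual of $x$ after projection in $L_2[-1,1]$ onto those odd powers.

Independently, draw $V$ uniformly from $[-1,2]$ and toss a fair coin. Let $C_1=V$ if the coin shows heads and $0<V<1$, and let $C_1=1$ otherwise. Then $\Pr(C_1\ge t)=1-t/6$ on $[0,1]$.

Write $e(\phi)=(\cos\phi,\sin\phi)^\top$ and $\chi(u)=-\sin(\pi u)1\{|u|\le1\}$. Define
$$
y(t)=a\zeta\,(1-t/6)\,\chi\Big(\frac{t-V}h\Big),\qquad \delta=\frac{ah\,E\zeta}{3\pi}\asymp h^\gamma,
$$
and take $g=e/2$, $y_\pm=\pm y$ and $\beta_\pm=e(\pm\delta)$. Condition (C3) holds because
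$$
E|y(t)-y(r)|^2\lesssim a^2h\min(1,|t-r|^2/h^2)\le|t-r|^{2s}.
$$
Also, $\operatorname{Var}Z(t)$ is $1/8$ times the identity. The coin is independent of $(Z,C_2)$, so $\Pr(C=1\mid Z)\ge\exp(-\Lambda)/2$. Both laws thus lie in $\mathcal P$ when $M$ is large.

Let $\Upsilon=y(t)-y(r)$. It vanishes unless $V$ is within $h$ of $t$ or $r$, so $E_t|\Upsilon|^j\lesssim ha^j$ for $1\le j\le k$. Since $\int\chi=0$,
$$
E\Big[1\{C_1\ge t\}\chi\Big(\frac{r-V}h\Big)\Big]=-\frac16\int_0^t\chi\Big(\frac{r-v}h\Big)dv .
$$
This equals $h/(3\pi)$ if $r=t\ge h$. It equals zero if $r\ge h$ and $|t-r|\ge h$. Hence
$$
E_t\Upsilon=\delta\quad\text{whenever }\min(t,r,|t-r|)\ge2h. \tag{S.11}
$$

Let $\lambda_0(\phi)=H\{(\cos\phi)/2\}$ and $F(x)=\lambda_0(\phi+x)-\lambda_0(\phi-x)$. Then $\bar\lambda_+-\bar\lambda_-=E_tF(\Upsilon-\delta)$, and
$$
F(\Upsilon-\delta)=F(\Upsilon)-\delta F'(0)+O(\delta|\Upsilon|+\delta^2).
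$$
Expand $F(\Upsilon)$ to order $k-1$. The even terms vanish because $F$ is odd. The odd terms of order at least three have mean zero by the choice of $\zeta$. Therefore, uniformly in $\phi$,
$$
\bar\lambda_+-\bar\lambda_-=F'(0)(E_t\Upsilon-\delta)+O(ha^k+\delta^2).
$$
The remainder is $O(h^{\gamma+1/2})$. The first term is always $O(h^\gamma)$, and it vanishes in the case (S.11). This proves (S.9). ∎

### S.4 The proof of Proposition 3.6

Take $H=\exp$, $\alpha_0=0$ and $\beta_0=(1,0)^\top$. Let $Z(t)=\{\cos(\Phi+t),\sin(\Phi+t)\}^\top$, with $\Phi$ uniform on $[0,2\pi]$. Let there be one visit $R$, uniform on $[0,1]$, and let the censoring hazard before time 1 be $3-\exp\{\beta_0^\top Z(t)\}$.

The paths are bounded and Lipschitz, $EZ(t)=0$, $\operatorname{Var}Z(t)$ is half the identity, and $S(t)=\exp(-3t)$. The conditions of SSZC therefore hold. Moreover, $Z(R)$ is uniform on the circle and independent of $(R,X)$.

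Write $k_h(u)=K_0(u/h)/h$ and $\beta^\perp=(-\beta_2,\beta_1)^\top$. Define
$$
U_n=\mathbb P_n\,\Delta k_h(X-R)Z(R),\qquad
F_n(t,\beta)=\mathbb P_n\,k_h(t-R)Y(t)\,\beta^{\perp\top}Z(R)\exp\{\beta^\top Z(R)\}.
$$
We may restrict attention to the event that $\hat\beta^{\rm S}$ lies in a small fixed ball around $\beta_0$. On that event its score vanishes. Denoting the fitted baseline by $\hat\alpha^{\rm S}$, we get
$$
(\hat\beta^{\rm S})^{\perp\top}U_n=\int_0^1\exp\{\hat\alpha^{\rm S}(t)\}F_n(t,\hat\beta^{\rm S})\,dt. \tag{S.12}
$$

By symmetry, $EF_n(t,\beta)=0$. Expanding the exponential gives
$$
E\sup_{\|\beta\|\le2}|F_n(t,\beta)|\le\sum_{j\ge0}\frac{2^{j+1}}{j!}E\big\|(\mathbb P_n-\mathbf P)k_h(t-R)Y(t)Z(R)^{\otimes(j+1)}\big\|\lesssim(nh)^{-1/2},
$$
since every tensor power of $Z(R)$ has Euclidean norm one. The sieve is bounded, so the right side of (S.12) is $O_p\{(nh)^{-1/2}\}$.

On the left side, $U_n=EU_n+O_p\{(nh)^{-1/2}\}$ with $EU_n$ bounded. By (S.1),
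$$
\beta_0^{\perp\top}EU_n=-E\{\cos\Phi\,\exp(\cos\Phi)\}\int_0^1\exp(-3t)\int_0^{\min(1,t/h)}K_0(v)\sin(hv)\,dv\,dt\le-c'h
$$
for some $c'>0$. Hence $h\lesssim\|\hat\beta^{\rm S}-\beta_0\|+O_p\{(nh)^{-1/2}\}$. The last term is $o_p(h)$ when $nh^3\to\infty$. ∎

### S.5 The proofs of the technical lemmas

*Proof of Lemma S.1.* On the parameter set, the summand of $L_k$ and its derivatives up to order three are bounded by a constant times
$$
\mathcal E_k=\frac1{|I|}\int_{I_k}\int|K_h(t-r)|\,dN(r)\,\{dD(t)+dt\}.
$$
We have $\mathcal E_k\lesssim q/h$ and $\mathbf P\mathcal E_k\lesssim1$, so $\mathbf P\mathcal E_k^2\lesssim q/h$.

Apply Bernstein's inequality for every $k$, every derivative of order at most two, and every point of an $n^{-2}$-net of the parameter set. There are polynomially many such choices. With probability $1-O(1/n)$, all deviations from the mean are therefore $O[\{q\log n/(nh)\}^{1/2}]$. Passing from the net to the whole set costs $O\{q/(hn^2)\}=O(1/n)$.

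By (S.1), and because $t\ge2h$ on $I_k$,
$$
EL_k(a,\beta)=\frac1{|I|}\int_{I_k}\int_0^2K(v)\mu(t-hv)E\big[S(t)f\{a+\beta^\top Z(t-hv),\eta(t)\}\big]dv\,dt .
$$
Since $\int K=1$, conditions (C3) and (C6) show that this differs from $L_k^0$ by $O(h^s)$. The first two derivatives of the integrand are also Lipschitz in the covariate, so the same bound holds for them. ∎

*Proof of Lemma S.2.* Let $F_X(t)=\Pr(X<t)$. Monotonicity of $S$ gives $E|S(t)-S(t')|=|F_X(t)-F_X(t')|$. Since $\sigma^{(0)}\gtrsim1$, it follows that
$$
\|\bar z(t)-\bar z(t')\|\lesssim|t-t'|^s+|F_X(t)-F_X(t')|. \tag{S.13}
$$
The value $\bar z_n(t)$ is a weighted mean of $\bar z$ over the cell containing $t$. Hence $\|\bar z_n(t)-\bar z(t)\|$ and $\operatorname{osc}(t,u)$ are both bounded by a constant times
$$
v^s+F_X(t+v)-F_X(t-v),
$$
with $v=1/q$ and $v=u+1/q$, respectively. The integral of this bound is $O(v^s)$. This proves the first assertion, and the second when $u\ge1/q$.

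By (S.13), the norms of the jumps of $\bar z_n$ sum to $O(q^{1-s})$. For $u<1/q$ we therefore have $\int\operatorname{osc}(t,u)\,dt\lesssim uq^{1-s}\le u^s$. ∎
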